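\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode,caption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\one}{\bm{1}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{center}
\large{\bf A Condition-Free Accelerated Approximation Method for Convex Separable Quadratic Programs with Many Ellipsoidal Constraints}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{4mm}

{\footnotesize\noindent
{\bf Abstract:}
We study the minimization of a convex separable quadratic function, bounded below, over the nonempty intersection of a box and $m$ axis-parallel ellipsoids in $\R^n$. For an input of size $N$, we give a randomized method that returns a point of relative error $\epsilon$, in the objective and in every constraint, after
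\[
\tO\Big(N+\sqrt{N(m+n)/\epsilon}\,\Big)
\]
real-number operations. The bound does not depend on the magnitudes of the data, the shapes of the ellipsoids or the size of the multipliers, and no constraint qualification is needed. It extends to arbitrary axis-parallel ellipsoids a running time known for Euclidean balls. For general convex separable quadratic constraints, including linear ones, the bound holds with $\epsilon^2$ in place of $\epsilon$ when errors are measured relative to the box.
\par}

\section{Introduction}\label{sec1}

This paper concerns the separable quadratic program with quadratic constraints
\begin{align*}
\min_{\bm y\in\R^n}\ & f(\bm y)=\bm y^T\Delta\bm y+\bm\alpha^T\bm y\\
\text{s.t. }\ & g_i(\bm y)=\bm y^T\Theta_i\bm y+\bm\beta_i^T\bm y+\sigma_i\le0,\quad i=1,\dots,m,\tag{SQPQC}\label{P}\\
&\bm y\in[\bm l,\bm u],
\end{align*}
where $\Delta$ and the $\Theta_i$ are diagonal and $\bm l,\bm u\in\R^n$. We write $f^*$ for the optimal value. The size $N$ is $m+n$ plus the number of nonzero coefficients. We use two conditions:
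\begin{itemize}
\item Assumption 1: $\Delta$ and all $\Theta_i$ are positive semidefinite, and the problem is feasible.
\item Assumption 2: $f$ and all $g_i$ are bounded below on $\R^n$.
\end{itemize}
Assumption 2 says that a variable which occurs linearly in a function also occurs quadratically in it. Each constraint then describes an axis-parallel ellipsoid, or a cylinder over one.

Let $Y$ be $\R^n$ or $[\bm l,\bm u]$. We call $\bm y\in[\bm l,\bm u]$ an \emph{$\epsilon$-solution relative to $Y$} if
\begin{equation}\label{eps}
f(\bm y)-f^*\le\epsilon\big(f^*-\inf_Yf\big),\qquad g_i(\bm y)\le\epsilon\,\big|\inf_Yg_i\big|,\quad i=1,\dots,m.
\end{equation}
For $Y=\R^n$, each ellipsoid may thus be enlarged about its center by the factor $\sqrt{1+\epsilon}$. This notion is invariant under scaling the functions and under scaling or shifting the variables.

Li, Wu, Lu, Deng and Fang \cite{Li} proposed a dual coordinate ascent method for \eqref{P}. They proved convergence, without a rate, assuming strong convexity, Slater's condition and a nondegeneracy condition. On their test instances, which satisfy Assumption 2, the method is very fast for small $m$ but starts to fail at $m=20$. They also noted that the linear-time method of Megiddo and Tamir \cite{MT} for a fixed number of linear constraints does not extend to quadratic ones. This raises the question of whether separability can be exploited when both $m$ and $n$ are large.

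General methods do not settle this question. Interior point methods \cite{Lobo} depend only logarithmically on $1/\epsilon$, but solve a linear system in every step. First-order methods for strongly convex constraints, such as \cite{Hazan}, depend on ratios of gradient and curvature bounds, which are unbounded on \eqref{P}. Price-directive decomposition \cite{GK96} avoids such ratios at the cost of $\tO(m/\epsilon^2)$ Lagrangian minimizations.

Nearly linear bounds that are free of condition numbers are known for two related classes. The first is linear programming with nonnegative data. Mixed packing and covering takes time $\tO(N/\epsilon^2)$ \cite{Young}, and pure packing takes time $\tO(N+(m+n)/\epsilon^2)$ \cite{KY} or $\tO(N/\epsilon)$ \cite{AO}. The last bound was recently attained in parallel \cite{DK}. The second class, which is closest to our work, is the smallest ball enclosing $m$ points of $\R^n$. Here the exponent of $1/\epsilon$ drops to $1/2$ \cite{SVZ}, and Allen-Zhu, Liao and Yuan \cite{ALY} obtained the time $\tO(mn+m\sqrt{n/\epsilon})$; see also \cite{CJJS}. These algorithms use the fact that all constraints have the same Hessian. In \eqref{P} every constraint has its own metric, and in general no change of variables makes the metrics comparable.

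We show that a common metric is unnecessary. Under Assumptions 1 and 2, an $\epsilon$-solution relative to $\R^n$ can be found, with high probability, in
\[
\tO\Big(N+\sqrt{N(m+n)/\epsilon}\,\Big)
\]
operations (Theorem \ref{main}). This is always $\tO(N/\sqrt\epsilon)$, and it is $\tO(N)$ for $\epsilon\ge(m+n)/N$. We know of no earlier condition-free bound for \eqref{P} that is nearly linear in $N$ and has an exponent of $1/\epsilon$ below one.

The method has two parts. First, the curvature of the constraints reduces the task of shrinking a violation $h\le1$ by a constant factor to a linear system that is feasible with a componentwise margin of order $\sqrt h$. The scale of each row and each variable of this system depends on the unknown solution. Second, a randomized process solves such systems while it learns these scales.

Throughout, arithmetic operations, comparisons, square roots, exponentials, logarithms and drawing a uniform number from $[0,1]$ have unit cost. We make no claim about bit complexity. In our bounds, $\tO$ hides a fixed power of $\log(N/\epsilon)$ and a factor $\log(2/p)$, where $p$ is the failure probability. Absolute values and inequalities of vectors and matrices are entrywise.

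Sect.~\ref{sec2} treats linear inequalities with a componentwise margin. Sect.~\ref{sec3} gives the reduction and proves the main theorem. Sect.~\ref{sec4} compares the result with known bounds, and Sect.~\ref{sec5} concludes.

\section{Linear inequalities with a componentwise margin}\label{sec2}

We begin with an auxiliary problem. Let $J=-J^T\in\R^{\nu\times\nu}$ have $M$ nonzero entries and no zero row. Given $\gamma\in(0,1)$ and an integer $L\ge1$, we seek $\bm z\ge\bm0$ such that
\begin{equation}\tag{SK}\label{SK}
J\bm z\le\gamma|J|\bm z+\one,\qquad \max_v\,(|J|\bm z)_v\ge2^L .
\end{equation}

\subsection{Known facts about jump processes}

Consider a nonexplosive process that follows a smooth flow between events. Each random event $E$ occurs with a bounded state-dependent rate $\rho_E$, and further jumps are made by deterministic rules. For a smooth function $\Phi$ of the state, let $\mathcal L\Phi$ be its derivative along the flow plus $\sum_E\rho_E\,\Delta_E\Phi$, where $\Delta_E\Phi$ is the change caused by $E$. We use two standard facts; see \cite{Bremaud}.
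\begin{itemize}
\item[(F1)] After subtracting $\int_0^t\mathcal L\Phi$ and the changes made by the deterministic rules, $\Phi$ is a local martingale. The expected number of occurrences of $E$ up to a stopping time equals the expected integral of $\rho_E$ up to that time.
\item[(F2)] A nonnegative local supermartingale that starts at $1$ reaches the level $c$ with probability at most $1/c$.
\end{itemize}

\subsection{An algorithm for problem \eqref{SK}}

Give each index $v$ a mass $\mu_v>0$ and put $z_v=e^{a_v}$. The flow $\mu_v\dot a_v=(J\bm z)_v$ conserves $\sum_v\mu_vz_v$, because $\bm z^TJ\bm z=0$. Hence $a_v$ stays logarithmically bounded above, and $\int(J\bm z)_v\,dt$ is at most $\mu_v$ times a logarithm. We simulate this flow by sampling, and we double $\mu_v$ whenever $\int(|J|\bm z)_v\,dt$ has become large compared with it.

Several ingredients come from earlier work. Randomized multiplicative updates for skew-symmetric games are due to Grigoriadis and Khachiyan \cite{GK95}, and nonuniform sampling of such updates appears in \cite{KY}. Sampling only the deviation from a reference point is the variance reduction of Carmon, Jin, Sidford and Tian \cite{CJST}, who obtained a bound of the form $M+\sqrt{M\nu}/\gamma$ for normwise errors in matrix games. Random renewal of the reference point and averaging with it are used in \cite{AM}, and random event times in continuous time are used in \cite{Even}. The masses follow the doubling trick of online learning, applied to each index separately.

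With a sufficiently large absolute constant $c_0$, set
\[
\Lambda=L+\ln\frac M\gamma,\qquad U=c_0\Lambda,\qquad \kappa=\frac12\sqrt{\frac\nu M},\qquad K=\Big\lceil\frac{486\,U}{\kappa\gamma}\Big\rceil .
\]
Note that $\kappa\le1/2$. Besides $\mu_v$ and $a_v$, each index has a reference value $\tilde a_v$, a coarse value $\hat a_v$ and a counter $c_v$. Define
\[
z_v=e^{a_v},\qquad\tilde z_v=e^{\tilde a_v},\qquad\hat z_v=e^{\hat a_v+2},
\]
\[
\rho_{vw}=\frac{|J_{vw}|\hat z_w}{\kappa\mu_v},\qquad\rho_v=\sum_w\rho_{vw},\qquad\xi_{vw}=\kappa\,\sgn(J_{vw})\frac{z_w-\tilde z_w}{\hat z_w}.
\]
These definitions give
\begin{equation}\label{unbiased}
\mu_v\rho_{vw}\xi_{vw}=J_{vw}(z_w-\tilde z_w).
\end{equation}
To \emph{average} $v$ means to replace both $a_v$ and $\tilde a_v$ by $(a_v+\tilde a_v)/2$.

\begin{algorithm}[H]
\caption{for \eqref{SK}}\label{alg1}
\begin{algorithmic}[1]
\State \textbf{Initialization}: $\mu_v=1$ and $a_v=\tilde a_v=\hat a_v=c_v=\bar z_v=0$ for all $v$.
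\State \textbf{Flow}: between events, $\dot a_v=(J\tilde{\bm z})_v/\mu_v$ and $\dot{\bar z}_v=z_v$.
\State \textbf{Impulse} from $w$ to $v$, at rate $\rho_{vw}$: $a_v\gets a_v-\ln(1-\xi_{vw})$, $c_v\gets c_v+1$.
\State \textbf{Random averaging}, at rate $3\kappa^2\rho_v$: average $v$.
\Statex The next four rules are applied, in this order, as soon as their conditions hold.
\State \textbf{Abort}: if $a_v\ge U$, stop and report failure.
\State \textbf{Restart}: if $c_v=K$, double $\mu_v$ and set $a_v=\tilde a_v=\hat a_v=c_v=0$. If now $\mu_v=2^L$, stop and output $\bar{\bm z}/(6U)$.
\State \textbf{Forced averaging}: if $\tilde a_v\ge a_v+1$, average $v$.
\State \textbf{Refresh}: if $|a_v-\hat a_v|\ge1$, set $a_v\gets\max\{a_v,0\}$ and then $\hat a_v\gets a_v$.
\end{algorithmic}
\end{algorithm}

Between events, the rules ensure $\hat a_v\ge0$, $|a_v-\hat a_v|<1$, $\tilde a_v<a_v+1$ and $a_v<U$. Therefore
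\begin{equation}\label{inv}
e\,z_v<\hat z_v<e^3z_v,\qquad\tilde z_v<\hat z_v,\qquad|\xi_{vw}|\le\kappa\le\tfrac12 .
\end{equation}
An impulse changes $a_v$ by less than $1$, so $a_v>-2$ at all times. Since $\tilde a_v$ changes only by averaging or by a reset to $0$, we also have $-2<\tilde a_v<U$. A \emph{phase} of $v$ is a maximal time interval on which $\mu_v$ is constant.

\begin{proposition}\label{cost}
Algorithm \ref{alg1} stops almost surely. For each $v$, the expected number of restarts and refreshes is $O(ULK)$. The algorithm can be simulated exactly with an expected number of $O(\Lambda^3M+\Lambda^4\sqrt{M\nu}/\gamma)$ operations.
\end{proposition}

\begin{proof}
Index $v$ receives at most $KL$ impulses and restarts at most $L$ times. A forced averaging lowers $\tilde a_v$ by at least $1/2$. Hence at most $2U+4$ forced averagings of $v$ occur in any period without a random averaging or a restart of $v$. Before the first refresh of $v$, and between any two refreshes, either $v$ receives an impulse, or $v$ is averaged, or the flow moves $a_v$ by at least $1$. By \eqref{inv}, the flow has speed $|\dot a_v|\le\kappa\rho_v$.

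All rates are bounded, so these counts show that the process is nonexplosive. By (F1), $\E\int\rho_v\,dt\le KL$, the integral being over the whole run. Since $\rho_v$ is bounded away from zero, the run is almost surely finite. The expected number of random averagings of $v$ is at most $3\kappa^2KL$. Thus the expected number of all averagings of $v$ is $O(UL(1+\kappa^2K))$, and that of refreshes is $O(KL+UL(1+\kappa^2K))=O(ULK)$.

For the simulation, note that $a_v$ is piecewise linear in time. We store its slope, together with the values of $a_v$ and $\bar z_v$ at the last time $v$ was accessed. Both values are brought up to date in $O(1)$ operations. A heap stores, for each $v$, the next time at which the flow takes $a_v$ to $U$, $\tilde a_v-1$ or $\hat a_v\pm1$.

For each $w$, a binary tree of partial sums stores the numbers $|J_{vw}|/\mu_v$ and their total $\omega_w$. One more tree stores the numbers $\hat z_w\omega_w$. All rates are constant between events, and their total is $(1+3\kappa^2)\sum_w\hat z_w\omega_w/\kappa$. We draw an exponential waiting time with this rate. If the first time in the heap comes earlier, we apply the corresponding rule and draw again. Otherwise we use the trees to sample $(v,w)$ with probability proportional to $\rho_{vw}$. With probability $1/(1+3\kappa^2)$ we apply the impulse, and otherwise we average $v$.

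An impulse or a refresh costs $O(\log M)$ operations. An averaging or a restart of $v$ costs $O(\log M)$ operations per nonzero entry in row $v$. The expected total is
\[
O\big((\nu KL+MUL(1+\kappa^2K))\log M\big).
\]
Both $\nu K$ and $M\kappa^2K$ are $O(\Lambda\sqrt{M\nu}/\gamma)$, which proves the claim.
\end{proof}

\begin{proposition}\label{energy}
Algorithm \ref{alg1} aborts with probability at most $1/4$.
\end{proposition}

\begin{proof}
Let $\Phi=\sum_v\mu_v(z_v+\tilde z_v)$ and $\chi_w=(\sqrt{z_w}-\sqrt{\tilde z_w})^2$. The flow contributes $\bm z^TJ\tilde{\bm z}$ to $\mathcal L\Phi$.

An impulse multiplies $z_v$ by $1/(1-\xi_{vw})\le1+\xi_{vw}+2\xi_{vw}^2$. By \eqref{inv}, $(z_w-\tilde z_w)^2\le4\hat z_w\chi_w$, and so $\mu_v\rho_{vw}\xi_{vw}^2\le4\kappa|J_{vw}|\chi_w$. By \eqref{unbiased} and the symmetry of $|J|$, the impulses contribute at most
\[
\bm z^TJ(\bm z-\tilde{\bm z})+8\kappa\sum_w(|J|\bm z)_w\chi_w .
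\]

Averaging $w$ lowers $\Phi$ by exactly $\mu_w\chi_w$. The random averagings therefore contribute
\[
-3\kappa\sum_w(|J|\hat{\bm z})_w\chi_w\le-3e\kappa\sum_w(|J|\bm z)_w\chi_w .
\]
Since $\bm z^TJ\bm z=0$ and $3e>8$, we obtain $\mathcal L\Phi\le0$.

Forced averagings do not increase $\Phi$. A restart or a refresh increases it by at most $2^{L+1}$. Initially $\Phi=2\nu$. By (F1), localization, Fatou's lemma and Proposition \ref{cost}, the final value of $\Phi$ has expectation $O(2^L\nu ULK)$. This is $O(U^2e^{2\Lambda})$, because $\nu K=O(UM/\gamma)$. At an abort we have $\Phi\ge e^U$. By Markov's inequality, an abort has probability $O(U^2e^{2\Lambda-U})$, which is at most $1/4$ for large $c_0$.
\end{proof}

\begin{proposition}\label{correct}
With probability at least $1/2$, Algorithm \ref{alg1} outputs a solution of \eqref{SK}.
\end{proposition}

\begin{proof}
Fix $v$ and one of the masses $\mu\in\{1,2,4,\dots,2^{L-1}\}$. If the phase of $v$ with mass $\mu$ occurs, consider during that phase
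\[
X=\exp\Big(\frac1\mu\int(J\bm z)_v\,dt-a_v-\tilde a_v\Big),\qquad Z=2^{c_v}\exp\Big(-\int\rho_v\,dt\Big).
\]
The integrals run from the start of the phase. Both processes start at $1$. We stop them when the run ends or just after the $K$th impulse, before the restart.

By \eqref{unbiased}, the derivative of $X$ along the flow is $X\sum_w\rho_{vw}\xi_{vw}$. An impulse from $w$ to $v$ multiplies $X$ by $1-\xi_{vw}$. Averaging leaves $X$ unchanged, and a refresh cannot increase it. Hence $\mathcal LX=0$, and $X$ is a local supermartingale. Likewise $\mathcal LZ=0$.

By (F2), all these processes stay below $e^U$, except with probability $2\nu Le^{-U}\le1/4$. By Proposition \ref{energy}, with probability at least $1/2$ this happens and there is no abort. Assume so, and let $\mu_v$ now denote the final mass.

Since $X<e^U$ and $a_v,\tilde a_v<U$, the integral of $(J\bm z)_v$ over a phase of mass $\mu$ is at most $3U\mu$. Summing over the phases gives
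\begin{equation}\label{signed}
(J\bar{\bm z})_v\le6U\mu_v .
\end{equation}

If $\mu_v\ge2$, then $v$ has completed a phase of mass $\mu_v/2$. Since $Z<e^U$, the integral of $\rho_v$ over this phase exceeds $K\ln2-U\ge K/2$. During the phase, \eqref{inv} gives $\rho_v\le2e^3(|J|\bm z)_v/(\kappa\mu_v)$. As $4e^3<81$, it follows that
\begin{equation}\label{unsigned}
(|J|\bar{\bm z})_v\ge\frac{\kappa K\mu_v}{81}\ge\frac{6U\mu_v}{\gamma}\qquad\text{whenever }\mu_v\ge2 .
\end{equation}
By \eqref{signed} and \eqref{unsigned}, $(J\bar{\bm z})_v\le\max\{6U,\gamma(|J|\bar{\bm z})_v\}$ for every $v$. For the index with $\mu_v=2^L$, \eqref{unsigned} gives $(|J|\bar{\bm z})_v\ge6U2^L$. Dividing by $6U$ yields \eqref{SK}.
\end{proof}

\subsection{From problem \eqref{SK} to linear inequalities}

We say that $\bm x^*\ge\bm0$ satisfies $A\bm x\le\bm0$ with \emph{margin} $\gamma$ if
\[
A\bm x^*+\gamma|A|\bm x^*\le\bm0 .
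\]
Equivalently, $\bm x^*$ remains feasible when each entry of $A$ is perturbed by a relative amount at most $\gamma$. Such componentwise measures go back to Oettli and Prager \cite{OP}.

\begin{proposition}\label{linear}
Let $A$ have $k\ge2$ columns, let $\nu$ be its number of rows plus columns, and let $M$ be $\nu$ plus its number of nonzero entries. Let $R\ge1$, $\gamma\in(0,1/3]$ and $p\in(0,1)$. There is an algorithm that uses
\[
O\Big(\big(M+\sqrt{M\nu}/\gamma\big)\log^4(MR/\gamma)\log(2/p)\Big)
\]
operations and either reports failure or returns $\bm x>\bm0$ with $A\bm x\le\bm0$. If some $\bm x^*\in[1,R]^k$ has margin $\gamma$, it fails with probability at most $p$.
\end{proposition}

\begin{proof}
Suppose that $\bm x^*$ exists. Append the rows $x_j-2Rx_1\le0$ and $x_1-2Rx_j\le0$ for $j\ge2$. The point $\bm x^*$ satisfies them with margin $\gamma$, since $(1+\gamma)/(1-\gamma)\le2$. Delete zero rows, and scale the others so that $|A|\one=\one$. Put
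\[
B=A+\frac\gamma2|A|,\qquad J=\begin{pmatrix}0&B\\-B^T&0\end{pmatrix},\qquad L=\Big\lceil\log_2\frac{50kR^2}\gamma\Big\rceil .
\]
Then $J$ has no zero row, and $|B|\le\frac76|A|$. Let $\bm z=(\bm\lambda,\bm x)$ solve \eqref{SK} with $\gamma/5$ in place of $\gamma$. Since $\frac\gamma5|B|\le\frac\gamma4|A|$, we have
\begin{equation}\label{two}
A\bm x+\frac\gamma4|A|\bm x\le\one,\qquad-B^T\bm\lambda\le\frac\gamma4|A|^T\bm\lambda+\one .
\end{equation}

Multiply the second inequality by $\bm x^*$. Using $-B\bm x^*\ge\frac\gamma2|A|\bm x^*$ and $|A|\bm x^*\ge\one$, we get $\one^T\bm\lambda\le4kR/\gamma$. Hence every entry of $|B|^T\bm\lambda$ is less than $2^L$. By \eqref{SK}, some entry of $|B|\bm x$ is at least $2^L$, so $\max_jx_j\ge25R^2/\gamma$.

For the appended rows, \eqref{two} gives $x_j\le2Rx_1+3R$ and $x_1\le2Rx_j+3R$. Thus $\max_jx_j\le4R^2\min_jx_j+9R^2$, and $\min_jx_j\ge4/\gamma$. Therefore $\frac\gamma4|A|\bm x\ge\one$, and \eqref{two} yields $A\bm x\le\bm0$.

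We cut off Algorithm \ref{alg1} at four times the bound of Proposition \ref{cost} and check its output. By Proposition \ref{correct} and Markov's inequality, a run succeeds with probability at least $1/4$. Hence $O(\log(2/p))$ runs suffice. The operation count and the validity of a checked output do not depend on the existence of $\bm x^*$.
\end{proof}

\section{Convex quadratic optimization with many separable constraints}\label{sec3}

We treat two cases together. In Case I, Assumptions 1 and 2 hold and $Y=\R^n$. In Case II, only Assumption 1 is required and $Y=[\bm l,\bm u]$. Subtracting from each univariate term its infimum, we write
\[
f=q_0+\inf_Yf,\qquad g_i=q_i-r_i,\qquad q_i(\bm y)=\sum_jq_{ij}(y_j),\qquad r_i=-\inf_Yg_i\ge0 .
\]
Each $q_{ij}$ is a convex polynomial of degree at most two. It is nonnegative on $\R$ in Case I and on $[l_j,u_j]$ in Case II. Condition \eqref{eps} becomes $q_i(\bm y)\le(1+\epsilon)r_i$ and $q_0(\bm y)\le(1+\epsilon)q_0^*$, where $q_0^*=f^*-\inf_Yf$.

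We first study feasibility systems
\begin{equation}\tag{F}\label{F}
q_i(\bm y)\le r_i,\quad i=1,\dots,m,\qquad\bm y\in[\bm l,\bm u],
\end{equation}
whose terms have these properties. Every solution lies in the product of the intervals
\[
I_j=\{y\in[l_j,u_j]:q_{ij}(y)\le r_i\text{ for all }i\},
\]
which are computed in $O(N)$ operations. If one of them is empty, \eqref{F} is infeasible. Otherwise the constraints with $r_i=0$ hold on the whole product, and we drop them. We parametrize each $I_j$ affinely by $[0,1]$ and divide each remaining constraint by $r_i$.

The system is then \emph{normalized}: the box is $[0,1]^n$, all $r_i=1$, and $0\le q_{ij}\le1$ on $[0,1]$. A quadratic $q$ has $q'(0)=-3q(0)+4q(\frac12)-q(1)$, a symmetric formula for $q'(1)$, and leading coefficient $2q(0)+2q(1)-4q(\frac12)$. Writing $\theta_{ij}$ for the leading coefficient of $q_{ij}$, we obtain
\begin{equation}\label{four}
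|q_{ij}'|\le4\ \text{ on }[0,1],\qquad0\le\theta_{ij}\le4 .
\end{equation}

We improve an approximate solution by solving a system centered at it, in the spirit of iterative refinement \cite{AKPS}. Let $h>0$, and let $\bm y\in[0,1]^n$ satisfy $q_i(\bm y)\le1+h$ for all $i$. Put
\[
b_{ij}=q_{ij}'(y_j),\qquad s_i=1+h-q_i(\bm y)\ge0,
\]
and let $\eta$ be the largest power of $1/2$ not exceeding $\min\{h,1\}/(144n)$. Consider the following homogeneous system in the variables $x_0,d_j^+,d_j^-,t_j$:
\begin{align}
&\sum_jb_{ij}(d_j^+-d_j^-)+\sum_j\theta_{ij}t_j+\Big(\frac h4-s_i\Big)x_0\le0,&&i=1,\dots,m,\label{L1}\\
&3a(d_j^++d_j^-)-2a^2x_0-t_j\le0,&&a\in\{\eta,2\eta,4\eta,\dots,1\},\label{L2}\\
&d_j^+\le(1-y_j+2\eta)x_0,\qquad d_j^-\le(y_j+2\eta)x_0.\label{L3}
\end{align}
Here \eqref{L2} and \eqref{L3} are imposed for $j=1,\dots,n$.

\begin{proposition}\label{sound}
Take a positive solution of \eqref{L1}--\eqref{L3}, scaled so that $x_0=1$. Let $\bm y'$ be the projection of $\bm y+\bm d^+-\bm d^-$ onto $[0,1]^n$. Then $q_i(\bm y')\le1+5h/6$ for all $i$.
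\end{proposition}

\begin{proof}
Let $\bm d=\bm d^+-\bm d^-$ and $v_j=d_j^++d_j^-$. By \eqref{L3}, $v_j\le2$. If $v_j\ge\eta$, then $v_j\in[a,2a]$ for some $a$ in \eqref{L2}, and so $v_j^2\le3av_j-2a^2\le t_j$. Hence $d_j^2\le t_j+\eta^2$ in all cases. By \eqref{L1} and \eqref{four},
\[
q_i(\bm y+\bm d)\le q_i(\bm y)+s_i-h/4+4n\eta^2=1+3h/4+4n\eta^2 .
\]
By \eqref{L3}, the projection moves each coordinate by at most $2\eta$. The gradient inequality at $\bm y'$ and \eqref{four} give $q_i(\bm y')\le q_i(\bm y+\bm d)+8n\eta$. Finally, $4n\eta^2+8n\eta\le12n\eta\le h/12$.
\end{proof}

The next proposition is the source of the square root. A feasible point may be far from $\bm y$ in the metric of some constraints. But such a constraint has a large slack at the midpoint between the two points, and this slack compensates for the size of its linear terms.

\begin{proposition}\label{margin}
Suppose that the normalized system \eqref{F} is feasible. Then \eqref{L1}--\eqref{L3} has a solution with all entries in $[\eta^2,2]$ and with margin
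\[
\gamma=\frac1{16+4/\sqrt h}\ \text{ in Case I},\qquad\gamma=\frac1{16+24/h}\ \text{ in Case II}.
\]
\end{proposition}

\begin{proof}
Let $\bm y^*$ solve \eqref{F}, and put $\bm d=(\bm y^*-\bm y)/2$, so that $|d_j|\le1/2$. Define
\[
x_0=1,\qquad d_j^\pm=\max\{\pm d_j,0\}+\eta,\qquad v_j=|d_j|+2\eta,\qquad t_j=\tfrac32v_j^2 .
\]
These numbers lie in $[\eta^2,2]$. Let $\tau=(1+\gamma)/(1-\gamma)\le17/15$. The rows \eqref{L3} have margin $\gamma$, because each left side is at most half of the right side. The rows \eqref{L2} have margin $\gamma$, because for every $a$,
\[
3\tau av_j-2a^2\le\tfrac98\tau^2v_j^2\le t_j .
\]

For row $i$ of \eqref{L1}, define
\[
D=\sum_j\theta_{ij}d_j^2,\qquad W=\sum_j|b_{ij}d_j|,\qquad S=\frac h8+\frac{s_i}2+\frac D2 .
\]
From $1\ge q_i(\bm y^*)=q_i(\bm y)+2\sum_jb_{ij}d_j+4D$ we get
\[
\sum_jb_{ij}d_j\le\frac{s_i-h}2-2D .
\]
Also $v_j^2\le d_j^2+3\eta$, so $\sum_j\theta_{ij}t_j\le\frac32D+18n\eta\le\frac32D+\frac h8$. The left side of \eqref{L1} is therefore at most $-S$. The sum of the absolute values of its terms is at most
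\[
W+8n\eta+\frac32D+\frac h8+\frac h4+s_i\le W+4S .
\]
It remains to show that $W+4S\le S/\gamma$.

In Case I, $q_{ij}$ is nonnegative on $\R$, so $b_{ij}^2\le4\theta_{ij}q_{ij}(y_j)$. By the Cauchy--Schwarz inequality and $\sqrt{hD}\le2S$,
\[
W\le2\sqrt{(1+h)D}\le4\sqrt{1+1/h}\;S\le\big(4+4/\sqrt h\big)S .
\]

In Case II, put $Q_j=q_{ij}(y_j)+q_{ij}(y_j^*)$. The value of $q_{ij}$ at the midpoint $y_j+d_j$ is $Q_j/2-\theta_{ij}d_j^2$, and it is nonnegative. Hence
\[
2|b_{ij}d_j|=\big|q_{ij}(y_j^*)-q_{ij}(y_j)-4\theta_{ij}d_j^2\big|\le3Q_j .
\]
Summing over $j$ gives $W\le\frac32(2+h)\le(12+24/h)S$. In both cases $W+4S\le S/\gamma$.
\end{proof}

Define
\[
T(\epsilon)=
\begin{cases}
N+\sqrt{N(m+n)/\epsilon}&\text{in Case I},\\
N+\sqrt{N(m+n)}\,/\epsilon&\text{in Case II}.
\end{cases}
\]

\begin{proposition}\label{feas}
For $\epsilon,p\in(0,1)$, there is an algorithm that uses $\tO(T(\epsilon))$ operations and either reports failure or returns $\bm y\in[\bm l,\bm u]$ with $q_i(\bm y)\le(1+\epsilon)r_i$ for all $i$. If \eqref{F} is feasible, it fails with probability at most $p$.
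\end{proposition}

\begin{proof}
Normalize the system. Start with $\bm y=\bm0$ and $h=n$, which is valid because $q_{ij}\le1$. While $h>\epsilon$, apply Proposition \ref{linear} to \eqref{L1}--\eqref{L3}, with $R=2/\eta^2$ and with $\gamma$ from Proposition \ref{margin}. If this fails, report failure. Otherwise replace $(\bm y,h)$ by $(\bm y',5h/6)$, as in Proposition \ref{sound}.

There are $O(\log(2n/\epsilon))$ rounds, and we divide $p$ equally among them. Each linear system has $\tO(N)$ nonzero entries and $\tO(m+n)$ rows and columns, and $\log R=O(\log(2n/\epsilon))$. Moreover, $1/\gamma=O(\epsilon^{-1/2})$ in Case I and $1/\gamma=O(\epsilon^{-1})$ in Case II. If \eqref{F} is feasible, the solution in Proposition \ref{margin}, divided by $\eta^2$, meets the hypothesis of Proposition \ref{linear} in every round.
\end{proof}

It remains to search for the optimal value in a number of steps that does not depend on the data. Normalize the constraints of \eqref{P}, and express $q_0$ in the new variables. Let $\bar y_j$ minimize $q_{0j}$ on $[0,1]$, let $\theta_{0j}$ be its leading coefficient, and set
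\[
\epsilon'=\frac\epsilon3,\qquad\zeta=\frac{\epsilon'}{4n},\qquad V_0=q_0(\bar{\bm y}),\qquad w_j=|q_{0j}'(\bar y_j)|+\theta_{0j},
\]
\[
\mathcal V=\{V_0\}\cup\big\{V_0+2^s\zeta^2w_j:\ j=1,\dots,n,\ \ s=0,1,\dots,\lceil\log_2(n/\zeta^2)\rceil\big\}.
\]
Let $\mathrm{Test}(V)$ be the algorithm of Proposition \ref{feas}, with accuracy $\epsilon'$, applied to
\[
q_0(\bm y)\le V,\qquad q_i(\bm y)\le1+\epsilon'\ \ (i\ge1),\qquad\bm y\in[0,1]^n .
\]

\begin{algorithm}[H]
\captionsetup{labelformat=empty}
\caption{\textbf{Main Algorithm} for \eqref{P}}
\begin{algorithmic}[1]
\State Normalize the constraints, and sort $\mathcal V$.
\State If $\mathrm{Test}(V_0)$ succeeds, output its point and stop.
\State If $\mathrm{Test}(\max\mathcal V)$ fails, report failure and stop.
\State By binary search in $\mathcal V$, find neighbors $V^-<V^+$ such that $\mathrm{Test}(V^-)$ failed and $\mathrm{Test}(V^+)$ succeeded.
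\For{$\lceil\log_2(2/\epsilon')\rceil$ steps}
\State Run $\mathrm{Test}(V)$ for $V=(V^-+V^+)/2$.
\State Set $V^+\gets V$ if it succeeds, and $V^-\gets V$ otherwise.
\EndFor
\State \textbf{Output}: the point returned by $\mathrm{Test}(V^+)$, in the original variables.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{main}
Let $\epsilon,p\in(0,1)$, and count real-number operations as in Sect.~\ref{sec1}.
\begin{enumerate}
\item[(i)] Under Assumptions 1 and 2, the Main Algorithm uses
\[
\tO\big(N+\sqrt{N(m+n)/\epsilon}\,\big)
\]
operations and, with probability at least $1-p$, returns an $\epsilon$-solution of \eqref{P} relative to $\R^n$.
\item[(ii)] Under Assumption 1 alone, it uses
\[
\tO\big(N+\sqrt{N(m+n)}\,/\epsilon\big)
\]
operations and, with probability at least $1-p$, returns an $\epsilon$-solution relative to $[\bm l,\bm u]$.
\end{enumerate}
The hidden factors depend only on $N$, $\epsilon$ and $p$.
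\end{theorem}

\begin{proof}
The set $\mathcal V$ has $O(n\log(2n/\epsilon))$ elements, and the algorithm runs $O(\log(2n/\epsilon))$ tests. We divide $p$ equally among them. The operation counts follow from Proposition \ref{feas}.

Let $\bm y^*$ be optimal. Define $\bm y^\circ$ by $y_j^\circ=\bar y_j$ if $|y_j^*-\bar y_j|<\zeta$, and $y_j^\circ=y_j^*$ otherwise. By \eqref{four}, $q_i(\bm y^\circ)\le1+\epsilon'$ for $i\ge1$. Moreover, $V^\circ:=q_0(\bm y^\circ)\le q_0^*$. Hence, with probability at least $1-p$, every test that is run with $V\ge V^\circ$ succeeds. Assume so.

For $y\in[0,1]$, the optimality of $\bar y_j$ gives
\[
q_{0j}(y)-q_{0j}(\bar y_j)=|q_{0j}'(\bar y_j)|\,|y-\bar y_j|+\theta_{0j}(y-\bar y_j)^2 .
\]
At $y=y_j^\circ$, this difference is zero or lies in $[\zeta^2w_j,w_j]$. If $V^\circ>V_0$, an index $j$ with the largest difference satisfies $\zeta^2w_j\le V^\circ-V_0\le nw_j$. Since $V_0\ge0$, the set $\mathcal V$ contains a number $V'$ with $V^\circ\le V'\le2V^\circ$. This is also true if $V^\circ=V_0$. In particular, line 3 does not report failure.

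If the algorithm stops in line 2, it has a successful test at $V_0\le V^\circ$. Otherwise $V^-<V^\circ$ holds throughout, because the test at $V^-$ failed. After line 4, $V^-$ and $V^+$ are neighbors in $\mathcal V$, so $V^+\le V'\le2V^\circ$. After the loop, $V^+-V^-\le\epsilon'V^\circ$, and hence $V^+\le(1+\epsilon')V^\circ$.

In either case the output satisfies $q_0(\bm y)\le(1+\epsilon')^2q_0^*$ and $q_i(\bm y)\le(1+\epsilon')^2$ for the normalized constraints. Since $(1+\epsilon')^2\le1+\epsilon$, it is an $\epsilon$-solution.
\end{proof}

\section{Comparison with known bounds}\label{sec4}

We report no numerical experiments. Instead we compare the bound with those for two special cases.

The first is the center problem in which every point $\bm c_i$ has its own diagonal metric:
\[
\min_{\bm y\in\R^n}\ \max_{1\le i\le m}\ \sum_j\theta_{ij}(y_j-c_{ij})^2,\qquad\theta_{ij}\ge0 .
\]
The search can be restricted to the bounding box of the points. Let $\pi_j=\min_y\max_i\theta_{ij}(y-c_{ij})^2$. Each $\sqrt{\pi_j}$ is the value of a linear program in two variables, so all $\pi_j$ are found in linear time \cite{Megiddo}. The optimal value lies between $\max_j\pi_j$ and $n\max_j\pi_j$. Bisection with Proposition \ref{feas} gives a $(1+\epsilon)$-approximation within the bound of Theorem \ref{main}(i).

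For dense data with $m\ge n$, this bound is $\tO(mn+m\sqrt{n/\epsilon})$. It equals the bound of \cite{ALY} for the smallest enclosing ball, which is the case $\theta_{ij}=1$. For that special case, the bound $\tO(mn+n/\epsilon+mn^{2/3}\epsilon^{-1/3})$ of \cite{CJJS} is smaller in some parameter ranges.

The second case concerns the exponent $1/2$. Let the rows of a matrix $A$ satisfy $\|\bm a_i\|_1\le1$, let $\bm b\le\one$, and suppose that $A\bm y\le\bm b$ has a solution in $[-1,1]^n$. For $\delta\in(0,1)$, define
\[
q_i(\bm y)=\sum_j|a_{ij}|\big(1+\delta\sgn(a_{ij})y_j\big)^2,\qquad r_i=\|\bm a_i\|_1+2\delta b_i+\delta^2 .
\]

\begin{proposition}\label{barrier}
The system $q_i(\bm y)\le r_i$ is feasible on $[-1,1]^n$. Every $\bm y$ with $q_i(\bm y)\le(1+\delta^2)r_i$ for all $i$ satisfies $A\bm y\le\bm b+\frac52\delta\one$.
\end{proposition}

\begin{proof}
We have $q_i(\bm y)=\|\bm a_i\|_1+2\delta\bm a_i^T\bm y+\delta^2\sum_j|a_{ij}|y_j^2$. On the box, the last term is at most $\delta^2$, which proves feasibility. That term is also nonnegative, and $r_i\le4$. Hence $q_i(\bm y)\le(1+\delta^2)r_i$ implies $2\delta\bm a_i^T\bm y\le2\delta b_i+5\delta^2$.
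\end{proof}

Thus a bound $\tO(N\epsilon^{-c})$ with $c<1/2$ in Theorem \ref{main}(i) would solve box-constrained $\ell_\infty$ regression to additive error $\delta$ in time $\tO(N\delta^{-2c})$. This would improve Sherman's bound $\tO(N/\delta)$ \cite{Sherman} for all sparse matrices. Proposition \ref{barrier} is a reduction and gives no unconditional lower bound.

\section{Conclusion}\label{sec5}

We have shown that a feasible convex separable quadratic program with any number of axis-parallel ellipsoidal constraints, and with an objective bounded below, can be solved to relative error $\epsilon$ by a randomized method in $\tO(N+\sqrt{N(m+n)/\epsilon})$ real-number operations. No condition number or constraint qualification enters the bound. Since the cost is polynomial in $1/\epsilon$, the result is strongest for large instances and moderate accuracy.

Two questions remain. One is whether $\tO(1/\sqrt\epsilon)$ parallel passes over the data suffice, since our process is sequential. The other is whether the bound extends to block-diagonal constraints with small blocks of arbitrary conditioning.

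\end{document}
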